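# The Quadratic Price of Polynomial Time in PAC Refutation

Claude

*Autonomous unpublished manuscript*

A *refuter* for a concept class at accuracy $\varepsilon$ reads random examples from an unknown distribution. It accepts if the class can achieve error zero, and refutes the class if every concept has error at least $\varepsilon$. Let $s$ be the least number of examples that allows this in unlimited time. We prove that if the class has any polynomial-time refuter at accuracy $\varepsilon/2$, then it has one at accuracy $2\varepsilon$ which, given $s$, uses $O(s^2+1/\varepsilon)$ examples.

The exponent 2 is optimal. We construct classes of polynomial dimension that, at every fixed accuracy, can be refuted in polynomial time and can also be refuted from $O(\sqrt{n\log n})$ examples. Yet polynomial time requires $\Omega(n/\log^2 n)$ examples at accuracy $1/400$. The construction is unconditional but not explicit, and it becomes explicit if one-way functions secure against polynomial-size circuits exist.

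The upper bound follows from an Occam-type inequality in which the size of the class is replaced by a function of $s$. This inequality also shows that, for every class, any refutation threshold can be handled at accuracy $\varepsilon+\gamma$ with $O(s^2/\gamma^2)$ examples. The square is again necessary.

## 1 Introduction

PAC learning [Val84] presupposes that the hypothesis space is adequate for the target. Matsumoto and Shinohara [MS94a] wanted a criterion for abandoning an inadequate space, and required the learner to refute it. They gave two algorithms. The first refutes when no concept is consistent with the examples, and the second when every concept makes more mistakes than a threshold allows. Both use a number of examples proportional to $\log|\mathcal F|$. Their report leaves time complexity for later, and the conference version [MS94b] defines and characterizes polynomial-time refutable learnability.

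The decision to abandon a space can need far less data than learning in it. This decision is now studied as distribution-free sample-based testing [GGR98, GR16, BFH21]. For halfspaces it costs as much as learning [CFH+26]. For juntas and monotone functions it is polynomially cheaper [BFH21]. Some classes of arbitrarily large VC dimension can be refuted from a constant number of examples [GGR98].

In this paper we ask how much of this saving survives when the refuter must run in polynomial time. For learning, the corresponding loss can be an arbitrary polynomial under complexity assumptions [DGR99, BKST25]. For refutation, uniform convergence bounds the number of examples in terms of the VC dimension, which may be unrelated to the optimal number $s$. We show that the worst-case loss is quadratic, up to logarithmic factors and a constant factor in the accuracy.

Let $h\ge s$ be the number of examples that the first algorithm of [MS94a] needs in order to refute at accuracy $\varepsilon$. Our results are as follows.

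- **Time.** A refuter at accuracy $\eta\le\varepsilon/2$ that uses any number of examples can be converted into one at accuracy $2\varepsilon$ that uses $O(\min\{s^2,\,h+\eta h^2\}+1/\varepsilon)$ examples. The new refuter calls the old one nine times (Theorem 4). Both the square and the term $\eta h^2$ are necessary up to logarithmic factors (Theorem 5).
- **Threshold.** The second algorithm of [MS94a] is correct at accuracy $\varepsilon+\gamma$ with $O(s^2/\gamma^2)$ examples, for every threshold (Theorem 2). Thus refutability and strong refutability are equivalent without any size restriction. For some classes every strong refuter needs $\Omega(s^2)$ examples (Theorem 3).
- **Confidence.** At accuracy $2\varepsilon$, failure probability $\delta\le1/3$ costs only $O(h\sqrt{\log(1/\delta)}+\log(1/\delta)/\varepsilon)$ examples (Corollary 1).

All three upper bounds come from Theorem 1, which bounds the probability that a sample is consistent with the class.

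Earlier work on efficient refutation has other aims. Vadhan [Vad17], Kothari and Livni [KL18], and Daskalakis and Golowich [DG24] turn refuters into learners. Ferreira Pinto, Palit and Raskhodnikova [FPR25] separate time from query complexity in property testing. We know of no earlier determination of the gap between the optimal and the polynomial-time sample complexity of distribution-free testing.

The other two results have precedents. Tolerance costs at most about a square for label-invariant properties of distributions [CFG+22]. For identity testing, the price of a small threshold was found in [CJKL22], and the factor $\sqrt{\log(1/\delta)}$ in [DGPP18]. The general results closest to Theorems 1 and 2 are the polynomial equivalence of adaptive and oblivious adversaries by Blanc and Valiant [BV25], and the container theorem of Campos and Samotij [CS24]. The latter, like our proof, conditions a random set on avoiding all forbidden configurations. Our proof uses neither result. It combines the pinning technique [Mon08, RT12] with the resampling idea of [GR16], and derives from them a recurrence in the sample size.

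## 2 Refutability

Let $X$ be a countable domain. A *concept* is a subset of $X$, and a *concept class* $\mathcal F$ is a nonempty set of concepts. The *target* $f\subseteq X$ is arbitrary. A call of EXAMPLE draws $x$ from an unknown distribution $P$ and reports $x$ and whether $x\in f$. Leaving the target implicit, we write
$$opt(P,\mathcal F)=\inf_{g\in\mathcal F}P(f\triangle g).$$
A sequence of points is *consistent* if some concept in $\mathcal F$ agrees with $f$ on all of them. If $opt(P,\mathcal F)=0$, every finite sequence from the support of $P$ is consistent.

We write $\widehat P$ for the empirical distribution of a sample, and $\mathrm{KL}$ for relative entropy with natural logarithms. If $\mu(A)=1$, then $\mathrm{KL}(\mu\|\nu)\ge-\ln\nu(A)$.

The next definition keeps the refutation requirement of [MS94a] and drops the output of a hypothesis.

**Definition 1.** Let $0<\varepsilon<1$. A randomized algorithm with access to EXAMPLE is a *refuter for $\mathcal F$ at accuracy $\varepsilon$* if, for all $f$ and $P$:

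(i) if $opt(P,\mathcal F)\ge\varepsilon$, it refutes with probability at least $2/3$;

(ii) if $opt(P,\mathcal F)=0$, it accepts with probability at least $2/3$.

**Definition 2.** Let $s=s(\varepsilon)$ be the least positive integer such that some refuter at accuracy $\varepsilon$, with no computational restriction, makes at most $s$ calls. Let $h=h(\varepsilon)$ be the least positive integer such that $h$ random examples are consistent with probability at most $1/3$ whenever $opt(P,\mathcal F)\ge\varepsilon$. Either number may be infinite, and $s\le h$. A pair $(t,r)$ of finite numbers is *admissible* if it equals $(s,6s^2)$ or $(h,h)$.

We use admissibility only through the following lemma.

**Lemma 1.** Let $(t,r)$ be admissible and let $opt(Q,\mathcal F)\ge\varepsilon$. Let $W_1,\dots,W_j$, with $j\ge r$, be an exchangeable sequence that is consistent with probability one. Then the law $\mu$ of $(W_1,\dots,W_t)$ satisfies $\mathrm{KL}(\mu\|Q^t)\ge1/8$.

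**Proof.** If $(t,r)=(h,h)$, the consistent sequences have probability $1$ under $\mu$ and at most $1/3$ under $Q^t$. The relative entropy is then at least $\ln3$.

Suppose that $(t,r)=(s,6s^2)$, and take a refuter that uses $s$ examples. Choose $I_1,\dots,I_s$ independently and uniformly from $\{1,\dots,j\}$. Given $W$, the points $W_{I_1},\dots,W_{I_s}$ are independent draws from a distribution with $opt=0$. So the refuter accepts them with probability at least $2/3$.

The indices are distinct except with probability at most $s^2/(2j)\le1/12$. Given that they are distinct, the points have law $\mu$. Hence the acceptance probability is at least $7/12$ under $\mu$, and it is at most $1/3$ under $Q^s$. The total variation distance is at least $1/4$, and Pinsker's inequality gives the claim. □

If every concept has error at least $a$, the usual union bound says that $m$ examples are consistent with probability at most $|\mathcal F|(1-a)^m$. We now remove $|\mathcal F|$ from this bound.

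**Theorem 1.** Let $(t,r)$ be admissible, and suppose that $opt(P,\mathcal F)\ge\varepsilon+a$ with $a>0$. Put $\alpha=-\ln(1-a)$. Let $p_m$ be the probability that $m$ random examples are consistent. Then, for $m\ge3r$,
$$p_m\le\exp\left(-\frac{\alpha\, m\,(m-3r)}{m+72\alpha t^2}\right).\tag{1}$$
Consequently, for all $m\ge0$,
$$p_m\le e^{\,3\alpha r+72\alpha^2t^2}\,(1-a)^m.\tag{2}$$

**Proof.** We may assume that $m>3r$ and $p_m>0$. Put
$$G_j=-\ln p_j,\qquad \Delta=G_m-G_{m-1},\qquad D=m\Delta-G_m.$$
Let $Z_1,\dots,Z_m$ have the law $P^m$ conditioned on consistency. This sequence is exchangeable. For $0\le k<m$, let $Q_k$ be the conditional law of $Z_{k+1}$ given $Z_1,\dots,Z_k$, and put $d_k=\mathbb E\,\mathrm{KL}(Q_k\|P)$.

*Step 1: the numbers $d_k$ increase and are at most $\Delta$.* The chain rule gives $\sum_{k<m}d_k=G_m$, so every $d_k$ is finite. Given $Z_1,\dots,Z_k$, each later point has law $Q_k$. Therefore, for $k\le j<m$,
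$$\mathbb E\,\mathrm{KL}(Q_j\|Q_k)=\mathbb E\ln\frac{Q_j(Z_{j+1})}{P(Z_{j+1})}-\mathbb E\ln\frac{Q_k(Z_{j+1})}{P(Z_{j+1})}=d_j-d_k.\tag{3}$$
In particular, $d_k$ is nondecreasing.

The first $m-1$ points are always consistent, so $\sum_{k<m-1}d_k\ge G_{m-1}$. It follows that $d_{m-1}\le\Delta$. The numbers $\Delta-d_k$ are thus nonnegative and nonincreasing, and their sum is $D$.

*Step 2: some block of $t$ points is nearly independent.* Put $k_0=\lfloor m/3\rfloor$ and $J=\lceil m/(3t)\rceil$. By Step 1,
$$\Delta-d_{k_0}\le D/(k_0+1)\le3D/m.$$
Each of the $J$ indices $k=k_0,\ k_0+t,\dots,\ k_0+(J-1)t$ is less than $2m/3$, and hence satisfies $m-k>r\ge t$. The differences $d_{k+t}-d_k$ over these indices sum to at most $3D/m$. Fix one such $k$ with
$$d_{k+t}-d_k\le 9tD/m^2.$$

Let $\mu$ be the conditional law of $(Z_{k+1},\dots,Z_{k+t})$ given $Z_1,\dots,Z_k$. By the chain rule and (3),
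$$\mathbb E\,\mathrm{KL}(\mu\|Q_k^t)=\sum_{j=k}^{k+t-1}(d_j-d_k)\le\frac{9t^2D}{m^2}.$$
Given the first $k$ points, the remaining $m-k$ points are exchangeable and consistent. Lemma 1 and Markov's inequality now give
$$\Pr[\,opt(Q_k,\mathcal F)\ge\varepsilon\,]\le72t^2D/m^2.\tag{4}$$

*Step 3: $Q_k$ is obtained from $P$ by deleting mass.* Let $u$ be a possible value of $(Z_1,\dots,Z_k)$. Write $A_j(u)$ for the probability that $u$, extended to length $j$ by independent draws from $P$, is consistent. Then
$$Q_k(x)=P(x)\,\frac{A_m(u,x)}{A_m(u)}.$$
Deleting $x$ preserves consistency, so $A_m(u,x)\le A_{m-1}(u)$. Hence $\rho Q_k\le P$ pointwise, where
$$\rho=A_m(u)/A_{m-1}(u)\in(0,1].$$
This implies
$$opt(P,\mathcal F)\le opt(Q_k,\mathcal F)+1-\rho.$$
So $\ln(1/\rho)\ge\alpha$ whenever $opt(Q_k,\mathcal F)<\varepsilon$.

The value $u$ has probability $P^k(u)A_m(u)/p_m$. Therefore $\mathbb E[1/\rho]\le p_{m-1}/p_m=e^{\Delta}$. Put $\kappa=72\alpha t^2$. By Jensen's inequality and (4),
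$$\Delta\ge\mathbb E\ln(1/\rho)\ge\alpha-\kappa D/m^2.\tag{5}$$

*Step 4: the recurrence.* Put $v_j=\alpha-G_j/j$ and $w=v_{m-1}-v_m$. Direct substitution gives
$$D=m(m-1)w,\qquad \Delta=\alpha-v_m+(m-1)w.$$
Since $D\ge0$, we have $w\ge0$. Now (5) yields $v_m\le(m-1+\kappa)w$, that is,
$$(m+\kappa)v_m\le(m-1+\kappa)v_{m-1}.$$
The same argument applies to every sample size from $3r+1$ to $m$. As $v_{3r}\le\alpha$, we obtain $(m+\kappa)v_m\le(3r+\kappa)\alpha$, which is (1).

Finally, $m(m-3r)/(m+\kappa)\ge m-3r-\kappa$. This gives (2) for $m\ge3r$. For smaller $m$, the right side of (2) is at least 1. □

**Corollary 1.** Let $h=h(\varepsilon)$ be finite and $opt(P,\mathcal F)\ge2\varepsilon$. Then $p_m\le\delta$ whenever
$$m\ge\max\left\{6h,\ 17h\sqrt{\ln(1/\delta)},\ \frac4\varepsilon\ln\frac1\delta\right\}.$$
Hence a union of $M$ classes, each with $h(\varepsilon)\le h$, has a refuter at accuracy $2\varepsilon$ that uses $O(h\sqrt{\ln 3M}+\varepsilon^{-1}\ln3M)$ examples.

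**Proof.** Apply (1) with $t=r=h$ and $a=\varepsilon$. For $m\ge6h$ it gives
$$-\ln p_m\ge\min\{\varepsilon m/4,\ m^2/(288h^2)\}.$$
For the union, take $\delta=1/(3M)$ and refute if the sample is consistent with none of the classes. □

For juntas, a bound of this form was proved in [BHK25]. Corollary 1 shows that it needs no special structure.

## 3 Strong Refutability

A space should not be discarded because of a small unavoidable error. Following [MS94a], we add a threshold. In property testing this is called tolerant testing.

**Definition 3.** Let $0\le\eta<1$. A *strong refuter for $\mathcal F$ with threshold $\eta$ and accuracy $\varepsilon$* refutes with probability at least $2/3$ if $opt(P,\mathcal F)\ge\eta+\varepsilon$, and accepts with probability at least $2/3$ if $opt(P,\mathcal F)\le\eta$.

We use the decision rule of the second algorithm of [MS94a], with a different number of examples.

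**Algorithm $\mathcal B_1$**
**input:** $\eta,\gamma,m$;
**begin**
  make $m$ calls of EXAMPLE, and let $\widehat P$ be the empirical distribution;
  **if** $opt(\widehat P,\mathcal F)\le\eta+\gamma/2$ **then** accept **else** refute;
**end**

**Theorem 2.** Let $(t,r)$ be admissible, $0\le\eta<1$ and $0<\gamma,\delta<1$. Put $b=\eta+\gamma$, and suppose that
$$m\ge\frac{128\,b}{\gamma^2}\left(3br+72b^2t^2+\ln\frac e\delta\right).$$
If $opt(P,\mathcal F)\ge\eta+\varepsilon+\gamma$, then $\mathcal B_1$ refutes with probability at least $1-\delta$. If $opt(P,\mathcal F)\le\eta$, it accepts with probability at least $1-\delta$.

**Proof.** Suppose first that $opt(P,\mathcal F)\le\eta$. Fix a concept with error at most $\eta+\gamma/4$. By Bernstein's inequality, its empirical error exceeds $\eta+\gamma/2$ with probability at most $\exp(-\gamma^2m/(32b))\le\delta$.

Now suppose that $opt(P,\mathcal F)\ge\eta+\varepsilon+\gamma$. Put
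$$\beta=\gamma/4,\qquad a=\eta+3\gamma/4,\qquad k=\lfloor\beta m/(2a)\rfloor.$$
Then $\beta\le a$ and $\beta\le1-a$. Let $q$ be the probability that $\mathcal B_1$ accepts.

When it accepts, some concept errs in at most $(a-\beta)m$ positions. A uniformly random set of $k$ positions avoids all of them with probability at least
$$\left(1-\frac{(a-\beta)m}{m-k}\right)^k\ge\left(1-\frac{a(a-\beta)}{a-\beta/2}\right)^k\ge(1-a+\beta/2)^k.$$
Unconditionally, the points in these positions are $k$ independent draws from $P$. Thus $q(1-a+\beta/2)^k\le p_k$.

Put $y=\beta/(2(1-a))\le1/2$. By (2) and $\ln(1+y)\ge y/2$,
$$q\le e^{3\alpha r+72\alpha^2t^2}(1+y)^{-k}\le\exp\left(3\alpha r+72\alpha^2t^2-\frac{k\beta}{4(1-a)}\right).$$
We have $\alpha\le2\sinh(\alpha/2)=a/\sqrt{1-a}$. Hence $(1-a)\alpha\le a$ and $(1-a)\alpha^2\le a^2$. So $q\le\delta$ as soon as
$$k\ge\frac4\beta\left(3ar+72a^2t^2+\ln\frac1\delta\right).$$
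The assumption on $m$ guarantees this, since $a\le b$. □

**Corollary 2.** For every class and every threshold, $O(s(\varepsilon)^2/\gamma^2)$ examples suffice for strong refutation at accuracy $\varepsilon+\gamma$. In particular, a class has refuters of finite sample complexity at all accuracies if and only if it has strong refuters of finite sample complexity for all thresholds and accuracies.

A small threshold can cost much less.

**Corollary 3.** There is an absolute constant $C$ with the following property. Let $0\le\eta\le\varepsilon/2$ and
$$m\ge C\left(\min\{s^2,\ h+\eta h^2\}+1/\varepsilon\right).\tag{6}$$
Then there is $\tau\ge\eta$, independent of $f$ and $P$, such that:

(i) if $opt(P,\mathcal F)\ge2\varepsilon$, then $opt(\widehat P,\mathcal F)>\tau$ with probability at least $5/6$;

(ii) if $opt(P,\mathcal F)\le\eta$, then $opt(\widehat P,\mathcal F)\le\tau$ with probability at least $5/6$.

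**Proof.** Take the admissible pair corresponding to the smaller term in (6). Put $\eta'=\min\{\varepsilon/2,\max\{\eta,1/t\}\}$ and $\tau=3\eta'/2$. Apply Theorem 2 with threshold $\eta'$, $\gamma=\eta'$ and $\delta=1/6$. Since $t\le r$, it requires
$$O(r+\eta't^2+1/\eta')=O(r+\eta t^2+1/\varepsilon)$$
examples. □

Our lower bounds use classes that are refuted by a birthday argument.

**Lemma 2.** Let $A_1,B_1,\dots,A_J,B_J$ be disjoint events with $\sum_j\min\{\Pr A_j,\Pr B_j\}\ge\varepsilon$, and let $m\varepsilon\le2J$. The probability that $m$ independent trials hit both $A_j$ and $B_j$ for no $j$ is at most $2\exp(-m^2\varepsilon^2/(16J))$.

**Proof.** The function
$$\psi(u)=-\ln\bigl(1-(1-e^{-u})^2\bigr)=u-\ln(2-e^{-u})$$
is increasing and convex on $[0,\infty)$, and $\psi(u)\ge u^2/4$ on $[0,1]$. Make a Poisson number of trials with mean $m/2$. The numbers of hits on the events are then independent. By Jensen's inequality, the probability in question is at most
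$$\exp\bigl(-J\psi(m\varepsilon/(2J))\bigr)\le\exp(-m^2\varepsilon^2/(16J)).$$
The Poisson number is at most $m$ with probability at least $1/2$, so the claim follows by monotonicity. □

The next construction combines locally independent linear systems [BOT02] with the conflict graph of [FGL+96].

**Theorem 3.** For all large $n$ there is a class on $160n$ points such that $h(\varepsilon)=O(\sqrt n/\varepsilon)$ for every $\varepsilon$, while every strong refuter with threshold $3/8$ and accuracy $1/32$ needs $\Omega(n)$ examples.

**Proof.** Take three disjoint groups of $n$ variables over $\mathbb F_2$. Choose $M=20n$ triples $T_1,\dots,T_M$ independently, each with one uniform variable from each group. Associate with each triple the sum of its variables.

If $j$ given linear forms sum to zero, their variables must pair up in each group. This has probability at most $(j/n)^{3j/2}$. For $c=(60e)^{-2}$,
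$$\sum_{1\le j\le cn}\binom Mj\left(\frac jn\right)^{3j/2}\le\sum_{1\le j\le cn}\left(20e\sqrt{j/n}\right)^j<1.$$
So we may fix triples for which any $cn$ or fewer forms are linearly independent.

Let $X=\{1,\dots,M\}\times\mathbb F_2^3$. For an assignment $z\in\mathbb F_2^{3n}$, put $g_z=\{(i,z|_{T_i}):i\le M\}$. Let $\mathcal F$ consist of all subsets of the sets $g_z$.

Suppose that $opt(P,\mathcal F)\ge\varepsilon$. From each positive example $(i,u)$, select one variable of $T_i$ uniformly, together with its value in $u$. Let $w_{j,v}$ be the probability that one call yields variable $j$ with value $v$. Let $z_j$ be the heavier value. The concept $g_z\cap f$ has error at most $3\sum_j\min\{w_{j,0},w_{j,1}\}$, so this sum is at least $\varepsilon/3$. By Lemma 2, with probability at least $2/3$, a sample of $O(\sqrt n/\varepsilon)$ examples gives some variable both values. Such a sample is inconsistent.

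For the lower bound, let $P$ be uniform. For $y\in\mathbb F_2^M$, take the target
$$f_y=\{(i,u):u_1+u_2+u_3=y_i\}.$$
Let $\sigma$ be the largest fraction of equations that can be satisfied when the forms are set equal to $y$. Then $opt(P,\mathcal F)=(4-\sigma)/8$.

If $y$ is the vector of values of the forms at a uniform assignment, then $opt=3/8$. If $y$ is uniform, then $\sigma\le3/4$ except with probability $2^{3n}e^{-M/8}=o(1)$, and in that case $opt\ge13/32$. Under both choices, any $cn$ or fewer coordinates of $y$ are independent and uniform. Hence a sample of at most $cn$ examples has the same law in the two cases. □

## 4 Polynomial-Time Refutability

We now restrict the running time.

**Definition 4.** A *family* is a sequence of classes $\mathcal F_n$ on domains $X_n$ consisting of strings of length at most $n$. It has *polynomial dimension* if $\log_2|\mathcal F_n|$ is polynomially bounded. A *polynomial-time refuter* at a given accuracy is one algorithm that, on input $n$, is a refuter for $\mathcal F_n$ at that accuracy and runs in time polynomial in $n$. The polynomial may depend on the accuracy.

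**Theorem 4.** Let $\mathcal R$ be a refuter for $\mathcal F$ at accuracy $\eta\le\varepsilon/2$ that uses any number of examples. Let $m$ be a power of two satisfying (6). Then there is a refuter at accuracy $2\varepsilon$ that, given $m$, makes $m$ calls of EXAMPLE, runs $\mathcal R$ nine times, and otherwise only stores and looks up examples.

**Proof.** We use the following algorithm.

**Algorithm $\mathcal B_2$**
**input:** $m$;
**begin**
  make $m$ calls of EXAMPLE and store the results;
  run $\mathcal R$ nine times independently, answering each of its calls by a uniformly chosen stored example;
  output the majority decision;
**end**

Given the stored examples, $\mathcal R$ runs on the target $f$ and the distribution $\widehat P$. If $opt(\widehat P,\mathcal F)$ is zero or at least $\eta$, the majority errs with probability at most $\Pr[\mathrm{Bin}(9,1/3)\ge5]<1/6$.

If $opt(P,\mathcal F)=0$, then $opt(\widehat P,\mathcal F)=0$. If $opt(P,\mathcal F)\ge2\varepsilon$, then Corollary 3 gives $opt(\widehat P,\mathcal F)>\eta$ with probability at least $5/6$. In both cases the total error is at most $1/3$. □

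**Corollary 4.** Suppose that a family has a polynomial-time refuter at accuracy $\varepsilon/2$, for a fixed $\varepsilon$. Let $\sigma(n)$ be an upper bound on $s(\varepsilon)$ for $\mathcal F_n$ that is polynomially bounded and computable in time polynomial in $n$. Then the family has a polynomial-time refuter at accuracy $2\varepsilon$ that uses $O(\sigma(n)^2+1/\varepsilon)$ examples.

If the running time is also polynomial in $1/\eta$, we may take $\eta=\min\{\varepsilon/2,1/h\}$ and use $O(h+1/\varepsilon)$ examples. This extreme case is the familiar reduction to the consistency problem [PV88]. We show next that the rest of the range in (6) cannot be improved beyond logarithmic factors.

Put $\ell=\lfloor\log_2n\rfloor$, $N=2^\ell$ and $X_n=\mathbb F_2^\ell$. Let $K=K(N)$ be an integer, computable in time polynomial in $N$, such that
$$\sqrt N\le K\le N/400$$
for all large $N$. For $\theta\ne0$, call $\{x,x+\theta\}$ a *$\theta$-pair*. Let $\mathcal G$ be the class of sets that, for at least one $\theta\ne0$, contain no $\theta$-pair.

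For a given $\theta$, the best such approximation of $f$ deletes the lighter point from each $\theta$-pair in $f$. Hence
$$opt(P,\mathcal G)=\min_{\theta\ne0}\ \sum_{\{x,x+\theta\}\subseteq f}\min\{P(x),P(x+\theta)\}.\tag{7}$$

Small sets need not belong to $\mathcal G$, but they are close to it under every distribution.

**Lemma 3.** If $|g|\le K$, then for every $P$ there is $g'\in\mathcal G$ with $P(g\triangle g')\le K/(2N)$. Hence, if all members of $\mathcal E$ have size at most $K$, then for all $f$ and $P$,
$$opt(P,\mathcal G)-\frac K{2N}\le opt(P,\mathcal G\cup\mathcal E)\le opt(P,\mathcal G).$$

**Proof.** Each pair of distinct points is a $\theta$-pair for exactly one $\theta$. For the target $g$, the average over $\theta$ of the sum in (7) is therefore at most
$$\frac1{N-1}\sum_{\{x,y\}\subseteq g}\frac{P(x)+P(y)}2\le\frac{K-1}{2(N-1)}\le\frac K{2N}.$$
The second claim follows from the triangle inequality. □

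We will add a pseudorandom collection of small sets to $\mathcal G$. A refuter with unlimited time can check the added sets one by one. An efficient refuter cannot distinguish them from random small sets, so it must accept those too. This forces it to test the support size.

For a nonzero vector $w\in[0,\infty)^{X_n}$, let the target $f_w$ be its support, and let $P_w$ be $w$ normalized to total mass one. Call $w$ *sparse* if its support has between $1$ and $K$ points. For an algorithm $\mathcal R$, let $\varphi_{\mathcal R}(w)$ be its acceptance probability on $(f_w,P_w)$ if $w$ is sparse, and let $\varphi_{\mathcal R}(w)=1$ otherwise.

The next lemma uses the moment-matching method for support size [VV11, WY19].

**Lemma 4.** There is a random vector $U$, generated from fair bits in time polynomial in $N$, with the following property for all large $N$. Suppose that $\mathcal R$ uses at most $K/(100\ell)$ examples and refutes with probability at least $2/3$ whenever $opt(P,\mathcal G)\ge1/200$. Then $\mathbb E\,\varphi_{\mathcal R}(U)\le2/5$.

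**Proof.** Put $L=2\ell$, $B=2L^2/K$ and $m=\lfloor K/(100\ell)\rfloor$. Then $B\to0$ and $m\to\infty$. All $o(1)$ terms below are independent of $\mathcal R$.

*Two vectors with matching moments.* Let $T$ be the Chebyshev polynomial of degree $L$, rescaled to the interval $[2/K,B]$. Let $z_0<\dots<z_L$ be the points of this interval where it takes the alternating values $\pm1$. Put $z_*=2/N<z_0$. Lagrange interpolation gives coefficients $\lambda_j$ with
$$z_*^k=\sum_j\lambda_jz_j^k\qquad(0\le k\le L).\tag{8}$$
Their signs alternate, so $\sum_j|\lambda_j|=|T(z_*)|$.

Under the affine map from $[2/K,B]$ to $[-1,1]$, the image of $z_*$ has absolute value at most $y=(L^2+1)/(L^2-1)$. Therefore
$$\sum_j|\lambda_j|\le\left(y+\sqrt{y^2-1}\right)^L=\left(\frac{L+1}{L-1}\right)^L\le9.$$
Write $\lambda_j^\pm$ for the positive and negative parts of $\lambda_j$. Since $\sum_j\lambda_j=1$, the number $\Lambda=\sum_j\lambda_j^+$ lies in $[1,5]$.

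Let $U$ and $V$ have independent coordinates with
$$\Pr[U_x=z_j]=\frac{\lambda_j^+}{\Lambda Nz_j},\qquad\Pr[V_x=z_j]=\frac{\lambda_j^-}{\Lambda Nz_j},\qquad\Pr[V_x=z_*]=\frac1{2\Lambda}.$$
The remaining probability is placed at zero. This is possible because, for either vector, the probabilities at $z_0,\dots,z_L$ sum to at most $K/(2N)$.

By (8), $U_x$ and $V_x$ have equal moments up to order $L+1$, and both have mean $1/N$. The total mass of each vector has mean 1 and variance at most $B$. It therefore lies in $[3/4,4/3]$ with probability $1-o(1)$.

*$U$ is sparse and $V$ is far from $\mathcal G$.* The support size of $U$ is binomial with mean at most $K/2$. Thus $U$ is sparse with probability $1-o(1)$.

For each $\theta$, count the $\theta$-pairs on which both coordinates of $V$ equal $z_*$. This count is binomial with mean $N/(8\Lambda^2)\ge N/200$. By Hoeffding's inequality and a union bound, it is at least $N/300$ for all $\theta$ with probability $1-o(1)$. By (7), with probability $1-o(1)$,
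$$opt(P_V,\mathcal G)\ge\frac N{300}\cdot\frac2N\cdot\frac34=\frac1{200}.$$

*The samples are indistinguishable.* Given $w$, take $\mathrm{Poisson}(2mw_x)$ copies of each point $x$, independently. Expand $e^{-u}u^k/k!$ in powers of $u$ and cancel the equal moments. The $\ell_1$ distance between the laws of one count under $U$ and under $V$ is then at most
$$\sum_{j>L}\frac{(4mB)^j}{j!}\le\sum_{j>L}\left(\frac{4emB}L\right)^j\le2^{-L}=N^{-2}.$$
Here we used $mB\le L/25$. So the laws of the two count vectors are at distance at most $1/N$.

Put the copies in random order and keep the first $m$. With probability $1-o(1)$ there are at least $m$ copies. Given $w$ and this event, the result is a sequence of $m$ independent draws from $P_w$. All its labels are positive.

Thus the acceptance probabilities of $\mathcal R$ under $U$ and under $V$ differ by $o(1)$. Under $V$ this probability is at most $1/3+o(1)$. Since $U$ is sparse with probability $1-o(1)$, we get $\mathbb E\,\varphi_{\mathcal R}(U)\le1/3+o(1)$.

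Finally, compute the nonzero values of $U_x$ and their probabilities to precision $2^{-N}$. This takes polynomial time and changes the expectation by $o(1)$. □

**Theorem 5.** There is a family $\mathcal F_n$ with $\log_2|\mathcal F_n|\le n$ such that, for all large $n$:

(a) $s(\varepsilon)\le h(\varepsilon)=O(\sqrt{N\log N}/\varepsilon)$ for every $\varepsilon$.

(b) There is a polynomial-time refuter at accuracy $K/N$.

(c) Every refuter at accuracy $1/400$ that is computed by a randomized circuit of size at most $2^{N^{1/3}}$ uses more than $K/(100\ell)$ examples.

(d) Every strong refuter with threshold $K/(2N)$ and accuracy $1/400$ uses more than $K/(100\ell)$ examples, regardless of its running time.

Suppose that one-way functions secure against polynomial-size circuits exist. Then there is also a family whose concepts can be evaluated in polynomial time from names of length $O(n)$, which satisfies (a), (b) and (d), and satisfies (c) for polynomial-time refuters.

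**Proof.** Put $M=2^{\lfloor\sqrt N\rfloor}$. We will choose vectors $w^1,\dots,w^M$ and set
$$\mathcal E=\{f_{w^i}:w^i\text{ is sparse}\},\qquad\mathcal F_n=\mathcal G\cup\mathcal E.$$
Parts (a), (b) and (d) hold for every such choice.

(a) Suppose that $opt(P,\mathcal F_n)\ge\varepsilon$. Every sum in (7) is then at least $\varepsilon$. Apply Lemma 2 to each $\theta$, with $J=N/2$ and empty events for pairs not contained in $f$. Apply the usual union bound to $\mathcal E$. For $m\varepsilon\le N$ we obtain
$$p_m\le2N\exp\bigl(-m^2\varepsilon^2/(8N)\bigr)+Me^{-\varepsilon m}.$$
For $m=\lceil4\sqrt{N\ln N}/\varepsilon\rceil$ and large $N$, this is less than $1/3$.

(b) Put $\eta=K/N$. By Lemma 3, it suffices to distinguish $opt(P,\mathcal G)\le\eta/2$ from $opt(P,\mathcal G)\ge\eta$. Draw $O(N/\eta^2)$ examples. With probability at least $2/3$, the empirical errors of all $2^N$ sets are within $\eta/8$ of their true errors. Compute $opt(\widehat P,\mathcal G)$ by (7), and refute if it exceeds $3\eta/4$. This takes polynomial time and needs no knowledge of $\mathcal E$.

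(d) By Lemma 3 and $K\le N/400$,
$$opt(P,\mathcal G)\ge\frac1{200}\quad\Longrightarrow\quad opt(P,\mathcal F_n)\ge\frac K{2N}+\frac1{400}.\tag{9}$$
So Lemma 4 applies to any such strong refuter $\mathcal R$ that uses at most $K/(100\ell)$ examples. On the other hand, Lemma 3 gives $opt(P_w,\mathcal F_n)\le K/(2N)$ for every sparse $w$. Hence $\varphi_{\mathcal R}\ge2/3$ everywhere, which contradicts Lemma 4.

(c) Put $S=2^{N^{1/3}}$. For large $N$ there are at most $2^{S^2}$ circuits of size at most $S$. Draw $w^1,\dots,w^M$ as independent copies of $U$. Since $2^{S^2}e^{-M/50}<1$, Hoeffding's inequality shows that some choice satisfies
$$\frac1M\sum_{i=1}^M\varphi_{\mathcal R}(w^i)\le\mathbb E\,\varphi_{\mathcal R}(U)+\frac1{10}$$
for all these circuits simultaneously. Fix this choice.

Suppose that one of the circuits is a refuter for $\mathcal F_n$ at accuracy $1/400$ and uses at most $K/(100\ell)$ examples. Every term on the left is at least $2/3$, because $f_{w^i}\in\mathcal F_n$ whenever $w^i$ is sparse. By (9) and Lemma 4, the right side is at most $1/2$. This is a contradiction.

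For the last assertion we use the theorem of [HILL99]. Under the stated assumption, it gives polynomial-time generators of any polynomial stretch whose outputs polynomial-size circuits distinguish from uniform with only negligible advantage. Let $w^1,\dots,w^M$ be the outputs of the sampler for $U$ when its bits are generated from seeds of length $\lfloor\sqrt N\rfloor$. Name the members of $\mathcal E$ by their seeds, and the members of $\mathcal G$ by their truth tables.

Let $\mathcal R$ be a polynomial-time refuter at accuracy $1/400$. Consider the following test of a bit string. Use the string to generate $w$. Accept if $w$ is not sparse, and otherwise simulate $\mathcal R$ on $(f_w,P_w)$.

This polynomial-size test accepts every generator output with probability at least $2/3-o(1)$. If $\mathcal R$ uses at most $K/(100\ell)$ examples, then by (9) and Lemma 4 the test accepts uniform strings with probability at most $2/5+o(1)$. By the security of the generator, this can happen for only finitely many $n$. □

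Take $\varepsilon=1/800$ and $\eta=K/N\le\varepsilon/2$. For these classes, (6) asks for $O(K\log N)$ examples, while parts (c) and (d) require $\Omega(K/\log N)$. So Theorem 4 and Corollary 3 are tight within a factor $O(\log^2N)$ throughout this range. The choice $K=\lceil N/\ell\rceil$ makes $K/N$ tend to zero, and gives the following.

**Corollary 5.** There is a family of polynomial dimension that has a polynomial-time refuter at every fixed accuracy and satisfies $s(\varepsilon)=O(\sqrt{n\log n}/\varepsilon)$, but for which every polynomial-time refuter at accuracy $1/400$ uses $\Omega(n/\log^2n)$ examples. Hence the exponent 2 in Corollary 4 cannot be replaced by a smaller constant.

## 5 Conclusion

The number of examples needed to refute a hypothesis space controls the number needed to refute it with a threshold, and the number needed to refute it efficiently when that is possible at all. With a constant-factor slack in accuracy, the worst-case exponent is exactly 2 in both cases. Neither bound depends on the size of the class or of the domain.

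Three questions remain. The bounds for polynomial time differ by logarithmic factors. We have not shown that the slack in accuracy in Theorem 4 is necessary. Finally, the classes of Theorem 5 were built for the separation, and we do not know a commonly used hypothesis space with the same gap.

## References

[BFH21] E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension and distribution-free sample-based testing. In *Proc. STOC*, 2021.

[BHK25] L. Beretta, N. Harms, and C. Koch. Feature selection and junta testing are statistically equivalent. arXiv preprint, 2025.

[BKST25] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. In *Proc. FOCS*, 2025.

[BOT02] A. Bogdanov, K. Obata, and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. In *Proc. FOCS*, 2002.

[BV25] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. In *Proc. STOC*, 2025.

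[CFG+22] S. Chakraborty, E. Fischer, A. Ghosh, G. Mishra, and S. Sen. Exploring the gap between tolerant and non-tolerant distribution testing. In *Proc. RANDOM*, 2022.

[CFH+26] X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.

[CJKL22] C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. In *Proc. COLT*, 2022.

[CS24] M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. arXiv preprint, 2024.

[DG24] C. Daskalakis and N. Golowich. Is efficient PAC learning possible with an oracle that responds "yes" or "no"? In *Proc. COLT*, 2024.

[DGPP18] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. Sample-optimal identity testing with high probability. In *Proc. ICALP*, 2018.

[DGR99] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, Vol. 29, No. 3, 1999.

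[FGL+96] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, Vol. 43, No. 2, 1996.

[FPR25] R. Ferreira Pinto Jr., D. Palit, and S. Raskhodnikova. Computational complexity in property testing. arXiv preprint, 2025.

[GGR98] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, Vol. 45, No. 4, 1998.

[GR16] O. Goldreich and D. Ron. On sample-based testers. *ACM Transactions on Computation Theory*, Vol. 8, No. 2, 2016.

[HILL99] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, Vol. 28, No. 4, 1999.

[KL18] P. K. Kothari and R. Livni. Agnostic learning by refuting. In *Proc. ITCS*, 2018.

[Mon08] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, Vol. 19, No. 4, 2008.

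[MS94a] S. Matsumoto and A. Shinohara. Refutably probably approximately correct learning. Technical Report RIFIS-TR-CS-87, Kyushu University, 1994.

[MS94b] S. Matsumoto and A. Shinohara. Refutably probably approximately correct learning. In *Proc. AII/ALT*, 1994.

[PV88] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, Vol. 35, No. 4, 1988.

[RT12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*, 2012.

[Vad17] S. Vadhan. On learning vs. refutation. In *Proc. COLT*, 2017.

[Val84] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, Vol. 27, No. 11, 1984.

[VV11] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proc. STOC*, 2011.

[WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, Vol. 47, No. 2, 2019.
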